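# Learning Two Ordered Simplex ISL Processes from Their First Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Jardine (2026) state that two recoverable simplex ISL$_2$ functions, together with their order, can be strongly identified from their composition in polynomial time and data. Their argument learns a transducer for the composition and then takes it apart. We give a simpler, self-contained proof that needs neither step. The first change that the composition makes in any word displays one of the two processes, and one word of at most three letters settles their order. The resulting learner runs in linear time and has a characteristic sample of at most eight pairs. It also handles a case in which the published ordering procedure fails.

## 1 Introduction

A learner of phonology sees the combined effect of several processes and must work out what each contributes. In Finnish, for instance, raising of final /e/ supplies the vowel that turns /t/ into [s] (Kiparsky, 1973). The intermediate form is never heard.

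(1) /vete/ → veti → [vesi] 'water'

Learning a single map is well understood. OSTIA identifies the total subsequential functions (Oncina et al., 1993), and faster learners exist for the Input Strictly Local (ISL) functions (Chandlee et al., 2014; Jardine et al., 2014). Less is known about separating a map into its parts. Johnson (1984) gave an early discovery procedure for ordered rules, and Hua and Jardine (2021) separated a homomorphism from a *simplex* ISL$_2$ function, which makes one change in one context.

The closest work is Wang and Jardine (2026), henceforth W&J, whose Theorem 1 concerns two simplex ISL$_2$ functions. Their algorithm, SI$_2$FIDA, runs OSTIA, classifies the states of the result, rebuilds two transducers, and orders them by a case analysis of feeding and bleeding. The bounds they give are linear data and cubic time.

This paper proves strong identification for the same class, with linear data and linear time. The idea is that up to and including the first change in a word, only one process has acted, so that process can be read from the data. Once both processes are known, there are only two orders to try. Some change of algorithm is necessary, because SI$_2$FIDA as printed can return the wrong order (Example 3). Corollary 1 recovers W&J's formulation in terms of OSTIA.

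Several ingredients have precedents. Reading outputs from short prefixes is the method of Chandlee et al. (2014) and Jardine et al. (2014), and rejecting a hypothesis by testing it on the data goes back to Gold (1967). Lemma 1 is in the spirit of work on the locality of composed processes by Chandlee et al. (2018) and Lambert and Heinz (2023). Our proofs do not depend on any result of these papers.

Sections 2 and 3 fix notation and the function class. Section 4 proves three facts about compositions. Section 5 states the learning criterion, Section 6 gives the algorithm, and Section 7 proves the theorem. Section 8 discusses its scope.

## 2 Preliminaries

Fix a finite alphabet $\Sigma$ of *letters*, and write $\lambda$ for the empty string. We put a boundary symbol $\rtimes\notin\Sigma$ in front of every input and output, and call the elements of $\rtimes\Sigma^*$ *words*. The length $|x|$ counts letters only, and every prefix of a word includes $\rtimes$.

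A word is *short* if its length is at most 3. A string *avoids* $z$ if $z$ is not a contiguous substring of it.

## 3 Function Classes

As in W&J (§3), a simplex ISL$_2$ function is specified by an environment, a target and an output. For brevity we call it a rule.

**Definition 1 (Rule).** A *rule* is a triple $f=(e,a,u)$ with $e\in\Sigma\cup\{\rtimes\}$, $a\in\Sigma$, $u\in\Sigma^*$ and $u\neq a$. The word $f(x)$ is obtained by simultaneously replacing with $u$ every $a$ that immediately follows $e$ in $x$. The *pattern* of $f$ is $ea$.

Deletion, outputs of any length, and word-initial environments are all allowed. The canonical transducer $T_f$ has two states, which record whether the last symbol read was $e$, and it can be written down directly from the triple.

Two elementary facts are used throughout.

* $f(x)=x$ if and only if $x$ avoids $ea$. Indeed, each replacement changes the length by $|u|-1$, and if this is zero it changes a letter in place.
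* If $x$ is a prefix of $y$, then $f(x)$ is a prefix of $f(y)$. In particular, if $pa$ is the shortest prefix of $y$ containing $ea$, then $f(y)$ begins with $pu$.

## 4 Composition of Simplex Functions

From now on $f=(e,a,u)$ and $g=(d,b,v)$ are rules, and $h=g\circ f$.

### 4.1 Interaction on short words

The rules *interact* if $g\circ f\neq f\circ g$. By the following lemma, an interaction is always visible on a short word.

**Lemma 1.** Two compositions of two rules that agree on all short words are equal.

*Proof.* We claim that $f(x)$ ends in the last symbol of $eu$ if $x$ ends in $ea$, and in the last symbol of $x$ otherwise. This is immediate unless $u=\lambda$ and $x=x'a$ with $x'$ ending in $e$. In that case $f(x)=f(x')$, which by induction ends in $e$, whichever half of the claim applies to $x'$.

Now extend $x$ by a letter $\sigma$. The string added to $f(x)$ depends only on $\sigma$ and the last symbol of $x$. The string added to $g(f(x))$ depends only on that string and the last symbol of $f(x)$. By the claim, it is therefore unchanged if we drop all but the last two letters of $x$. So every such increment can be read from the values on short words, and the increments determine the composition. □

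### 4.2 Recoverability and first changes

**Definition 2 (Recoverable).** A rule $r$ is *recoverable* from a function $k$ if $k(x)=r(x)\neq x$ for some word $x$. The pair $(f,g)$ is *recoverable* if each of $f$ and $g$ is recoverable from both $g\circ f$ and $f\circ g$.

This is the standing assumption of W&J (§4.1). Their Definition 3 leaves the condition "$\neq x$" unwritten, but their Example 4 relies on it. Without it, the empty input would make every pair recoverable, and no learner could succeed:

**Example 1.** No output of $f=(0,1,2)$ contains $01$. Hence $g\circ f=f$ both for $g=(0,1,3)$ and for $g=(0,1,33)$. These two interacting pairs have exactly the same data.

Call a word *clean* if it avoids both patterns $ea$ and $db$.

**Lemma 2.** Let $(f,g)$ be recoverable.

1. The string $eu$ avoids $db$, and $dv$ avoids $ea$.
2. Some clean word of length at most 2 ends in $e$, and likewise for $d$.
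3. If $ea=db$, then $f=g$.

*Proof.* The hypothesis is symmetric in $f$ and $g$, so it suffices to prove the first halves of (1) and (2). Take $x$ with $g(f(x))=f(x)\neq x$. Then $x$ contains $ea$ and $f(x)$ avoids $db$. Let $pa$ be the shortest prefix of $x$ containing $ea$. Since $f(x)$ begins with $pu$, the word $pu$ avoids $db$. This proves (1), and shows that $p$ is a clean word ending in $e$.

If $p$ is $\rtimes$ or begins with $\rtimes e$, then (2) follows. Otherwise the first letter $c$ of $p$ differs from $e$. The words $\rtimes e$ and $\rtimes ce$ both avoid $ea$. They have no two-symbol substring in common, so one of them also avoids $db$.

For (3), assume by symmetry that $|u|\geq|v|$, and take $y$ with $g(f(y))=g(y)\neq y$. The two rules rewrite the same positions of $y$, and there is at least one such position.

* Suppose $v\neq\lambda$. Then $g$ never shortens a word, so $|g(y)|=|g(f(y))|\geq|f(y)|$, which forces $|u|=|v|$. Let $qa$ be the shortest prefix of $y$ containing $ea$. By (1), $g$ fixes $qu$, so $g(f(y))$ begins with $qu$. Since $g(y)$ begins with $qv$, we get $u=v$.
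* Suppose $v=\lambda$. If $u$ had a first letter $c$, then $c\neq a$ by (1). Applying $f$ to $y$ would increase the number of $c$'s, which $g$ always preserves. This contradicts $g(f(y))=g(y)$, so $u=\lambda$. □

**Definition 3 (First change).** A word $p\sigma$, with $\sigma\in\Sigma$, is a *first change* of $h$ if $h$ fixes every prefix of $p$ but does not fix $p\sigma$. Then $h(p\sigma)=pw$ for some $w\neq\sigma$. We say that $p\sigma$ *exhibits* the rule $(c,\sigma,w)$, where $c$ is the last symbol of $p$.

**Lemma 3.** Let $(f,g)$ be recoverable. Every first change of $h$ exhibits $f$ or $g$, and each of $f$ and $g$ is exhibited by a short first change.

*Proof.* Clean words are fixed by $h$. Suppose that $p$ is clean and $p\sigma$ is not. If $p\sigma$ ends in $ea$, then $f(p\sigma)=pu$, which avoids $db$ by Lemma 2(1), so $h(p\sigma)=pu$. Otherwise $p\sigma$ avoids $ea$ and ends in $db$, so $h(p\sigma)=g(p\sigma)=pv$.

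In both cases $p\sigma$ is a first change, and it exhibits $f$ or $g$ respectively. There are no other first changes, since every word that is not clean has a prefix of this form.

Lemma 2(2) now gives short first changes ending in $ea$ and in $db$. The former exhibits $f$. The latter exhibits $g$, directly if $db\neq ea$ and by Lemma 2(3) otherwise. □

## 5 Learning Paradigm

We use the same criterion as W&J, which is based on de la Higuera (1997). A *grammar* is a pair $(T_f,T_g)$, and it represents $g\circ f$. Its size is at least $1+|u|+|v|$. A *sample* of $h$ is a finite set of pairs $(x,h(x))$, and its size is the total length of its words.

The targets are the grammars of recoverable pairs. If $f$ and $g$ do not interact, the two orders give the same data, so there is no order to learn. In that case only, we list the rules so that $f\leq g$, comparing $eau$ with $dbv$ lexicographically.

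**Definition 4 (Strong identification).** A sample $CS$ of $g\circ f$ is a *strong characteristic sample* of $(T_f,T_g)$ for a learner if the learner returns $(T_f,T_g)$ on every sample of $g\circ f$ that contains $CS$. The learner *strongly identifies* the targets *in polynomial time and data* if it runs in time polynomial in the size of its sample, and every target has a strong characteristic sample of size polynomial in the size of that target.

## 6 Algorithm

The learner collects the rules exhibited by short first changes and then tries one order.

> **Algorithm 1**
>
> **Data:** a sample $S$.
>
> 1. Discard from $S$ every pair whose input is not short.
> 2. Set $R:=\emptyset$. For each $(p\sigma,pw)\in S$ with $\sigma\in\Sigma$ and $w\neq\sigma$: if $(q,q)\in S$ for every prefix $q$ of $p$, add $(c,\sigma,w)$ to $R$, where $c$ is the last symbol of $p$.
> 3. If $|R|\notin\{1,2\}$, return a fixed grammar. Otherwise write $R=\{r,s\}$ with $r\leq s$, allowing $r=s$.
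> 4. If $s(r(x))=y$ for all $(x,y)\in S$, return $(T_r,T_s)$. Otherwise return $(T_s,T_r)$.

**Example 2.** Let $\Sigma=\{0,1,2,3\}$, $f=(1,2,3)$ and $g=(0,0,1)$. Omitting $\rtimes$, one sample of $h$ is

$$(\lambda,\lambda),\quad(0,0),\quad(1,1),\quad(00,01),\quad(12,13),\quad(002,012).$$

The fourth and fifth pairs hold under either order, so $(f,g)$ is recoverable. Step 2 reads $g$ and $f$ from these two pairs. Applying $g$ first would send $002$ to $013$, so step 4 returns $(T_f,T_g)$.

**Example 3.** SI$_2$FIDA orders this same pair incorrectly. The canonical transducer for $h$ has three states, which record whether the last letter was $0$, $1$, or neither (the default). The output of $g$ is the environment of $f$. W&J's Algorithm 3 therefore checks whether the transition carrying the change of $g$ enters the default state, and puts $g$ first if it does not. This happens in lines 7–9 or lines 10–12, according to how the states are named. Here that transition is a loop on the state for $0$. So even when given the correct component transducers, the procedure returns a grammar for $f\circ g\neq h$.

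## 7 Correctness and Complexity

Let $(T_f,T_g)$ be a target. Define $CS$ to consist of the pairs $(x,h(x))$ for the following words $x$:

* all prefixes of one short first change exhibiting $f$ and of one exhibiting $g$, which exist by Lemma 3;
* if $f$ and $g$ interact, one short word $z$ with $f(g(z))\neq h(z)$, which exists by Lemma 1.

**Lemma 4.** $CS$ is a strong characteristic sample of $(T_f,T_g)$ for Algorithm 1.

*Proof.* Let $S\supseteq CS$ be a sample of $h$. Step 1 keeps all of $CS$. Step 2 collects only rules exhibited by first changes, so $R\subseteq\{f,g\}$ by Lemma 3, and $CS$ ensures equality. If $f\leq g$, the test in step 4 succeeds. If $g<f$, the rules interact by the convention of Section 5, and the test fails on $z$. Either way the output is $(T_f,T_g)$. □

**Lemma 5.** $CS$ has at most eight pairs, and its size is $O(1+|u|+|v|)$.

*Proof.* Two short words have at most seven prefixes between them, and $z$ adds one word. For short $x$, the word $f(x)$ consists of $\rtimes$ and at most three blocks, each a letter or $u$. Since $u$ avoids $db$ by Lemma 2(1), $g$ can rewrite only the first letter of a block. Hence $|h(x)|\leq3(1+|u|+|v|)$. □

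**Lemma 6.** Algorithm 1 runs in time $O(m)$ on a sample of size $m\geq1$.

*Proof.* As in W&J, the alphabet is fixed. Step 1 is a single pass, and it leaves a bounded number of pairs. Steps 2 and 3 then make boundedly many string comparisons. In step 4, each $r(x)$ has length $O(m)$. We compare $s(r(x))$ with $y$ as it is generated and stop at the first mismatch, which takes time $O(m)$. The two transducers returned also have size $O(m)$. □

**Theorem 1.** Algorithm 1 strongly identifies the grammars $(T_f,T_g)$ of recoverable pairs of simplex ISL$_2$ functions in linear time and data. In particular, it recovers both functions, and it recovers their order whenever they interact.

*Proof.* Lemma 4 gives identification, Lemma 5 the data bound, and Lemma 6 the time bound. □

**Corollary 1.** A target $(T_f,T_g)$ can be computed in polynomial time from any subsequential transducer for $g\circ f$. Thus any sample that is characteristic for OSTIA on $g\circ f$ is a strong characteristic sample for OSTIA followed by this computation.

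*Proof.* Evaluate the transducer on all short words. The resulting sample contains $CS$, so Algorithm 1 returns the target. □

## 8 Discussion and Conclusion

The proof uses no state merging, no product of transducers and no classification of interactions. Feeding, bleeding and their opaque counterparts are all decided by the single test in step 4.

By Example 1, exact recovery is impossible in general without recoverability. For completeness, we note that Lemma 1 still lets a learner find *some* correct grammar. This is not needed for Theorem 1.

**Proposition 1.** For arbitrary rules $f$ and $g$, a grammar for $h=g\circ f$ can be computed in polynomial time from the values of $h$ on short words.

*Proof.* By Lemma 1, it suffices to list and test polynomially many pairs of rules, one of which agrees with $h$ on short words. Try all $e,a,d,b$. For $v$, try every substring of the given outputs other than $b$. If $g$ makes a change in the derivation of some short word, the true $v$ is among these. Otherwise $v=\lambda$ serves equally well.

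For $u$, try every string of length at most 1 other than $a$. A longer $u$ affects $h$ only through its first letter $c$, its last letter $c'$, and the string $w$ that $g$ writes for the letters of $u$ after the first. This $w$ is a substring of a given output, since some short word ends in $ea$. For each such triple $(c,c',w)$, it is enough to try one $u$ of length at least 2 that realizes it, if any does. To find one, take the graph on $\Sigma\times\{0,\dots,|w|\}$ with an edge $(\sigma,i)\to(\sigma',j)$, for $i\leq j$, whenever $g$ writes $w_{i+1}\cdots w_j$ for $\sigma'$ after $\sigma$. The required strings are spelled by the paths with at least one edge from $(c,0)$ to $(c',|w|)$. □

The data used here have size $O((1+|u|)(1+|v|))$. The grammar found depends only on $h$, and it is $(T_f,T_g)$ whenever $h$ has no other grammar.

W&J ask about wider contexts and longer sequences of processes. We leave both questions open. The argument above suggests starting with the conditions under which every process in such a sequence is exhibited by a first change.

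## References

Jane Chandlee, Rémi Eyraud, and Jeffrey Heinz. 2014. Learning strictly local subsequential functions. *Transactions of the Association for Computational Linguistics*, 2:491–504.

Jane Chandlee, Jeffrey Heinz, and Adam Jardine. 2018. Input Strictly Local opaque maps. *Phonology*, 35(2):171–205.

Colin de la Higuera. 1997. Characteristic sets for polynomial grammatical inference. *Machine Learning*, 27:125–138.

E. Mark Gold. 1967. Language identification in the limit. *Information and Control*, 10(5):447–474.

Wenyue Hua and Adam Jardine. 2021. Learning input strictly local functions from their composition. In *Proceedings of the 15th ICGI*, PMLR 153, pages 47–65.

Adam Jardine, Jane Chandlee, Rémi Eyraud, and Jeffrey Heinz. 2014. Very efficient learning of structured classes of subsequential functions from positive data. In *Proceedings of the 12th ICGI*, PMLR 34, pages 94–108.

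Mark Johnson. 1984. A discovery procedure for certain phonological rules. In *Proceedings of COLING-ACL 1984*, pages 344–347.

Paul Kiparsky. 1973. Abstractness, opacity, and global rules. In Osamu Fujimura, editor, *Three Dimensions of Linguistic Theory*, pages 57–86. Tokyo: TEC.

Dakotah Lambert and Jeffrey Heinz. 2023. An algebraic characterization of total input strictly local functions. In *Proceedings of the Society for Computation in Linguistics 2023*, pages 25–34.

José Oncina, Pedro García, and Enrique Vidal. 1993. Learning subsequential transducers for pattern recognition interpretation tasks. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 15(5):448–458.

Chenli Wang and Adam Jardine. 2026. Learning process interaction through simplex ISL transducers. In *Proceedings of the Society for Computation in Linguistics 2026*, pages 304–312.
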